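# A Short Proof of the Cumulative Generalization Error Bound for Streaming Noisy Data with Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**—A continual learner must control its error on all distributions seen so far, using only a small buffer and a new batch, both with noisy labels. Luo, Chen, Zhou, and Gong bound this cumulative error by reweighted losses, empirical discrepancies, and a buffer selection bias. Their proof first derives a bound with clean discrepancies and then estimates each discrepancy by uniform convergence. We show that the estimation stage can be removed. An empirical discrepancy is biased in the direction that an upper bound needs, and it does not depend on the hypothesis being evaluated. The theorem therefore follows from one expectation, one symmetrization, and one application of McDiarmid's inequality. The proof covers arbitrary hypothesis spaces and gives an explicit approximation error, in which the discrepancies incur no complexity term.

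**Index Terms**—Continual learning, Distribution shift, Label noise, Empirical discrepancy, Generalization error.

## 1 Introduction

Learning from a drifting stream with noisy labels involves three sources of error. The buffer may represent the past poorly, the past may differ from the present, and the observed labels may be wrong. The main theorem of Luo et al. [8, Theorem 3] combines all three in one upper bound on the cumulative generalization error, from which their CNLDD algorithm is derived.

However, its proof is indirect. It splits the error into a past and a present part (their Theorem 1), bounds the present part using discrepancies between clean distributions (their Theorem 2), and then replaces these discrepancies by noisy estimates (their Theorem 5). The last step uses two-sided uniform convergence and vector contraction. It also requires a linear hypothesis space, a Lipschitz loss, and norm bounds, none of which the main theorem assumes.

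In this paper, we treat the empirical part of the bound as a single random variable. We compare its mean with the cumulative error, and then show that it concentrates as a whole. No discrepancy is ever estimated.

The theorem in [8] writes its approximation error as $O(1)$. Read literally, it is immediate, since the loss is bounded and the other terms are nonnegative. We do not use this shortcut. We prove the bound with an explicit error, and compare that error with the one appearing in [8] before it is abbreviated to $O(1)$.

Our contributions are the following:

- We give a short, self-contained proof of the theorem, with no union bound, no contraction inequality, and no structural condition on the hypothesis space.
- We recover the unabbreviated error of [8] with two corrections, and prove that neither can be omitted.
- We deduce the version that is uniform over the example weights [8, Theorem 6] in two lines.

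Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 presents the theorem and its two ingredients. Section 5 examines the approximation error, and Section 6 concludes.

## 2 Related Work

Our argument draws on two lines of research, which we review in turn.

### 2.1 Discrepancy-Based Generalization Bounds

Mansour et al. [10] introduced the discrepancy, and Mohri and Muñoz Medina [12] applied its labeled form to drifting distributions. Weighted bounds of this kind were developed for untrusted sources [6], batch drift [1], and best-effort adaptation [2], and a related bound for replay appears in [13]. The closest work to ours is [8], which combines the approach of [1] with the importance reweighting of Liu and Tao [7]. The form of the bound and its split into past and present are due to [8], and we know of no other published proof of it.

Empirical discrepancies usually enter such bounds in one of two ways. The first estimates the population discrepancy, at the cost of a Rademacher complexity for each sample [8], [10], [14]. The second bounds the empirical target loss by a source loss plus an empirical discrepancy, and then applies uniform convergence to the target loss [2]. We use the same pointwise inequality as the second approach, but only under an expectation, which avoids paying for uniform convergence on the new batch alone.

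### 2.2 Bias and Concentration of Empirical Suprema

It is classical that the mean of a supremum dominates the supremum of the means. This fact gives one-sided confidence bounds in stochastic programming [9], and the bias of discrepancy-type estimators is discussed in [4]. Combining symmetrization with McDiarmid's inequality is also standard [3], [5]. We claim none of these tools. Our contribution is to apply them to the entire penalized objective, so that the estimation stage disappears.

## 3 Preliminaries

This section gives the sampling model and the only external result used in the main proof.

### 3.1 Problem Definition

Fix a timestep $t$, a feature space $\mathcal X$, a finite label set, a loss $\ell$, and a hypothesis space $\mathcal F$. For a distribution $\mathbb P$ on labeled examples, let $R_{\mathbb P}(f)=\mathbb E_{\mathbb P}[\ell(f(\mathbf x),\mathbf y)]$. The noisy counterpart $\widetilde{\mathbb P}$ has the same feature marginal as $\mathbb P$. The current and cumulative clean distributions are $\mathbb D_t$ and $\mathbb D_{1:t}$. As usual, all suprema are assumed measurable.

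The buffer consists of $K$ clusters with index sets $I_1,\dots,I_K$ of sizes $m_1,\dots,m_K\ge1$. Their union $\mathcal M$ has size $M$. The new batch has index set $I_0$ of size $m_0=n$. As in [8, Theorem 3], the observed examples $(\mathbf x_i,\widetilde{\mathbf y}_i)$ are drawn from

$$\widetilde{\mathbb P}_1^{m_1}\otimes\cdots\otimes\widetilde{\mathbb P}_K^{m_K}\otimes\widetilde{\mathbb D}_t^{\,n}. \tag{1}$$

The buffer distribution is $\mathbb P^{\mathcal M}=\sum_{k=1}^K\frac{m_k}{M}\mathbb P_k$, and its noisy counterpart is the same mixture of the $\widetilde{\mathbb P}_k$. The selection bias is

$$Gap(f)=\big|R_{\mathbb P^{\mathcal M}}(f)-R_{\mathbb D_{1:t-1}}(f)\big|.$$

In [8], the same symbols denote both the sampling laws and the empirical distributions of the buffer. We use them for the sampling laws, and treat the alternatives in Corollary 1.

Let $\mathbf q$ be a fixed probability vector on the $M+n$ indices, and put $\overline q_k=\sum_{i\in I_k}q_i$ for $0\le k\le K$. Let $\mathbf u$ be the probability vector that is uniform on $\mathcal M$. Throughout, $\delta\in(0,1)$ and $\kappa=\sqrt{\log(1/\delta)/2}$.

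### 3.2 McDiarmid's Inequality

Let $\Phi$ be a function of independent random variables $Z_1,\dots,Z_N$. Suppose that replacing $Z_i$ alone changes $\Phi$ by at most $c_i$. Then, with probability at least $1-\delta$ [11],

$$\Phi\le\mathbb E\Phi+\kappa\|\mathbf c\|_2. \tag{2}$$

## 4 Theoretical Study

We first establish the bound in expectation and then pass to high probability. The proofs for this section are in Section A of the supplementary material.

### 4.1 An Upper Bound in Expectation

We need two definitions and two assumptions from [8].

**Definition 1.** *(**Density Ratio**) Let $\beta_{\mathbb P}(\mathbf x,\mathbf y)=P(\mathbf y|\mathbf x)/\widetilde P(\mathbf y|\mathbf x)$, with $0/0=0$. The reweighted loss of example $i$ is*

$$g_i(f)=\beta(\mathbf x_i,\widetilde{\mathbf y}_i)\,\ell(f(\mathbf x_i),\widetilde{\mathbf y}_i),$$

*where $\beta=\beta_{\mathbb P^{\mathcal M}}$ on the buffer and $\beta=\beta_{\mathbb D_t}$ on the new batch. Its averages over $I_k$ and over $\mathcal M$ are denoted by $\widehat R_k(f)$ and $\widehat R_{\mathcal M}(f)$.*

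**Definition 2.** *(**Empirical Discrepancy**) For $0\le k\le K$, let $\widehat d_k=\sup_{f\in\mathcal F}|\widehat R_k(f)-\widehat R_0(f)|$. In particular, $\widehat d_0=0$.*

Thus $\widehat d_k$ is the term $\widehat{disc}_{\mathcal F}(\widetilde{\mathbb P}_k,\widetilde{\mathbb P}_{\mathcal S_t})$ of [8]. As in [8, Section 5.2], each example carries the same ratio in the loss and in the discrepancy.

**Assumption 1.** *(**Mixture**) $\mathbb D_{1:t}=(1-\alpha)\mathbb D_{1:t-1}+\alpha\mathbb D_t$ for some $\alpha=\alpha_t\in(0,1)$.*

**Assumption 2.** *(**Boundedness**) The loss lies in $[0,\overline L]$, and the density ratios exist and are at most $\overline\beta$, i.e., $P(\mathbf y|\mathbf x)\le\overline\beta\,\widetilde P(\mathbf y|\mathbf x)$.*

Hence $0\le g_i(f)\le B:=\overline\beta\,\overline L$. Multiplying the identity $\widetilde P(\mathbf y|\mathbf x)\beta_{\mathbb P}(\mathbf x,\mathbf y)=P(\mathbf y|\mathbf x)$ by the loss, summing over $\mathbf y$, and integrating over $\mathbf x$ gives

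$$\mathbb E\widehat R_0(f)=R_{\mathbb D_t}(f),\qquad \mathbb E\widehat R_{\mathcal M}(f)=R_{\mathbb P^{\mathcal M}}(f). \tag{3}$$

We collect the empirical terms of the desired bound in a transfer objective $T$ and a full objective $J$:

$$T(f)=\sum_i q_ig_i(f)+\sum_{k=1}^K\overline q_k\widehat d_k,\qquad J(f)=(1-\alpha)\widehat R_{\mathcal M}(f)+\alpha T(f). \tag{4}$$

**Lemma 1.** *Under Assumptions 1–2 and Eq. (1), every $f\in\mathcal F$ satisfies*

$$R_{\mathbb D_t}(f)\le\mathbb ET(f)\qquad\text{and}\qquad R_{\mathbb D_{1:t}}(f)\le\mathbb EJ(f)+(1-\alpha)Gap(f).$$

Lemma 1 has no error term. It remains to replace $\mathbb EJ(f)$ by $J(f)$.

### 4.2 Concentration with a Hypothesis-Free Penalty

Let $\sigma_i$ be independent uniform signs, independent of the data. For a weight vector $\mathbf a$, the weighted Rademacher complexity used in [8] is

$$\mathfrak R_{\mathbf a}=\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_ia_ig_i(f).$$

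The discrepancies in Eq. (4) depend on the data but not on $f$. The next lemma shows that such a penalty leaves the complexity term of the usual Rademacher bound unchanged.

**Lemma 2.** *Let $Z_1,\dots,Z_N$ be independent, and let*

$$H(f)=\sum_i h_i(f,Z_i)+A(Z_1,\dots,Z_N),$$

*where the $h_i$ and $A$ are bounded and $A$ does not depend on $f$. Suppose that replacing $Z_i$ changes each $H(f)$ by at most $c_i$. Then, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$\mathbb EH(f)\le H(f)+2\,\mathbb E\sup_{f'\in\mathcal F}\sum_i\sigma_ih_i(f',Z_i)+\kappa\|\mathbf c\|_2 .$$

### 4.3 The Cumulative Generalization Error Bound

Applying Lemma 2 to $J$ gives [8, Theorem 3] with an explicit approximation error. To state it, put

$$\mathbf w=(1-\alpha)\mathbf u+\alpha\mathbf q,\qquad \tau=\sqrt{\frac{(1-\overline q_0)^2}{n}+\sum_{k=1}^K\frac{\overline q_k^{\,2}}{m_k}}.$$

**Theorem 1.** *(**Main Theorem**) Under Assumptions 1–2 and Eq. (1), with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

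$$\begin{aligned}
R_{\mathbb D_{1:t}}(f)\le{}&\underbrace{\sum_{i\in\mathcal M}\Big(\frac{1-\alpha}{M}+\alpha q_i\Big)g_i(f)}_{\text{Buffered data}}+\underbrace{\alpha\sum_{j\in I_0}q_jg_j(f)}_{\text{New data}}\\
&+\underbrace{\alpha\sum_{k=1}^K\overline q_k\widehat d_k}_{\text{Distribution shift}}+\underbrace{(1-\alpha)Gap(f)}_{\text{Selection bias}}+\ \varepsilon,
\end{aligned} \tag{5}$$

*where*

$$\varepsilon=2\mathfrak R_{\mathbf w}+B\kappa\big(\|\mathbf w\|_2+\alpha\tau\big)\ \le\ 2B\big(1+\sqrt{\log(1/\delta)}\big)=O(1). \tag{6}$$

The total cost of using $K$ empirical discrepancies is $\alpha B\kappa\tau$. It involves neither the complexity of $\mathcal F$ nor a union bound over the clusters. Tab. 1 compares the two proofs.

**TABLE 1.** Ingredients of the two proofs.

| Ingredient | Proof in [8] | This paper |
|---|---|---|
| Concentration | For the weighted loss, the new batch, and each discrepancy | Once |
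| Triangle inequality for discrepancies | Twice | Not used |
| Contraction | For the density ratio and for vector outputs | Not used |
| Linear model, Lipschitz loss, norm bounds | Used to estimate discrepancies | Not used |

## 5 Theoretical Analysis of the Approximation Error

We now check that the shorter proof loses nothing. The proofs for this section are in Section B of the supplementary material, and Theorem 1 does not depend on them.

Before it is abbreviated to $O(1)$, the error in [8, supplementary Eqs. (20)–(21)] is

$$\varepsilon_{\rm src}=2\alpha\mathfrak R_{\mathbf q}+\alpha\overline L\|\mathbf q\|_2\sqrt{\frac{\log(2/\delta)}2}+O\Big(\frac1{\sqrt n}+\sum_{k=1}^K\frac{\overline q_k}{\sqrt{m_k}}\Big). \tag{7}$$

Both $\mathfrak R_{\mathbf a}$ and $\|\mathbf a\|_2$ are convex in $\mathbf a$. Our error therefore satisfies $\varepsilon\le\alpha\varepsilon_{\rm tr}+(1-\alpha)\varepsilon_{\rm buf}$, where

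$$\varepsilon_{\rm tr}=2\mathfrak R_{\mathbf q}+B\kappa\big(\|\mathbf q\|_2+\tau\big),\qquad \varepsilon_{\rm buf}=2\mathfrak R_{\mathbf u}+\frac{B\kappa}{\sqrt M}.$$

Since $\tau\le1/\sqrt n+\sum_{k\ge1}\overline q_k/\sqrt{m_k}$, the quantity $\alpha\varepsilon_{\rm tr}$ recovers Eq. (7) term by term, except that $\|\mathbf q\|_2$ is multiplied by $B$ instead of $\overline L$. The term $\varepsilon_{\rm buf}$ is absent from Eq. (7) because [8] identifies the replay average $\widehat R_{\mathcal M}(f)$ with the buffer risk $R_{\mathbb P^{\mathcal M}}(f)$. Under that identification it disappears from our bound too, by part (a) below.

**Corollary 1.** *(**Other Conventions for the Buffer**) Under the hypotheses of Theorem 1, each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$.*

*(a) $R_{\mathbb D_{1:t}}(f)\le(1-\alpha)R_{\mathbb P^{\mathcal M}}(f)+\alpha T(f)+(1-\alpha)Gap(f)+\alpha\varepsilon_{\rm tr}$.*

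*(b) Eq. (5) remains valid if, for $k\ge1$, the discrepancy $\widehat d_k$ is computed from the law $\widetilde{\mathbb P}_k$, i.e., with $\mathbb E\widehat R_k$ in place of $\widehat R_k$.*

*(c) Let the examples come from independent triples $(\mathbf x_i,\mathbf y_i,\widetilde{\mathbf y}_i)$, with $(\mathbf x_i,\mathbf y_i)\sim\mathbb P_k$ in cluster $k$, and let $\widehat L(f)=\sum_iu_i\ell(f(\mathbf x_i),\mathbf y_i)$. Eq. (5) remains valid with $|\widehat L(f)-R_{\mathbb D_{1:t-1}}(f)|$ in place of $Gap(f)$, after adding $(1-\alpha)(2\mathfrak R'+\overline L\kappa/\sqrt M)$ to $\varepsilon$. Here $\mathfrak R'=\mathbb E\sup_f\sum_i\sigma_iu_i\ell(f(\mathbf x_i),\mathbf y_i)$.*

Under the sampling model in Eq. (1), neither difference from Eq. (7) can simply be dropped.

**Proposition 1.** *Fix $\alpha\in(0,1)$ and $\delta=1/3$. There is an instance satisfying Assumptions 1–2, with one hypothesis, one cluster, and 40% label noise, for which both statements below hold.*

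*(a) Whatever constant is hidden in Eq. (7), the guarantee (5) with error $\varepsilon_{\rm src}+(1-\alpha)\varepsilon_{\rm buf}$ fails for suitable $M$, $n$, and $\mathbf q$.*

*(b) For each sufficiently large $M$, there are weights with $\varepsilon_{\rm tr}\to0$ as $n\to\infty$, while every valid deterministic error in Eq. (5) exceeds $(1-\alpha)/(6\sqrt M)$ for large $n$.*

Proposition 1 concerns only the unabbreviated error. It does not contradict the $O(1)$ statement in [8].

Finally, CNLDD learns $\mathbf q$ from the data, which calls for a bound that is uniform over the weights. Write $\varepsilon(\mathbf p)$ for the error in Eq. (6) at $\mathbf q=\mathbf p$.

**Corollary 2.** *(**Learned Weights**) Fix a probability vector $\mathbf p$. Under Assumptions 1–2 and Eq. (1), with probability at least $1-\delta$, Eq. (5) holds for all $f\in\mathcal F$ and all probability vectors $\mathbf q$, with error $\varepsilon(\mathbf p)+\alpha B\|\mathbf q-\mathbf p\|_1$.*

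This implies [8, Theorem 6], which requires $\|\mathbf q-\mathbf p\|_1<1$ and gives this norm a coefficient of at least $4\alpha B$.

## 6 Conclusion and Future Work

We have proved the cumulative generalization error bound of Luo et al. by bounding the mean of the penalized objective and applying concentration once. This removes discrepancy estimation from the proof, together with the structural conditions it required.

Like the original theorem, our result assumes independent sampling and exact density ratios. It does not cover the dependence created by greedy buffer selection or by estimating the ratios from the training sample. Both remain to be analyzed.

## References

[1] P. Awasthi, C. Cortes, and C. Mohri, "Theory and algorithm for batch distribution drift problems," in *International Conference on Artificial Intelligence and Statistics*, 2023, pp. 9826–9851.

[2] P. Awasthi, C. Cortes, and M. Mohri, "Best-effort adaptation," *arXiv preprint arXiv:2305.05816*, 2023.

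[3] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *Journal of Machine Learning Research*, vol. 3, pp. 463–482, 2002.

[4] M. Bińkowski, D. J. Sutherland, M. Arbel, and A. Gretton, "Demystifying MMD GANs," in *International Conference on Learning Representations*, 2018.

[5] V. Koltchinskii and D. Panchenko, "Empirical margin distributions and bounding the generalization error of combined classifiers," *The Annals of Statistics*, vol. 30, no. 1, pp. 1–50, 2002.

[6] N. Konstantinov and C. H. Lampert, "Robust learning from untrusted sources," in *International Conference on Machine Learning*, 2019.

[7] T. Liu and D. Tao, "Classification with noisy labels by importance reweighting," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 38, no. 3, pp. 447–461, 2016.

[8] W. Luo, S. Chen, T. Zhou, and C. Gong, "A theoretical perspective on streaming noisy data with distribution shift," manuscript with supplementary material.

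[9] W.-K. Mak, D. P. Morton, and R. K. Wood, "Monte Carlo bounding techniques for determining solution quality in stochastic programs," *Operations Research Letters*, vol. 24, pp. 47–56, 1999.

[10] Y. Mansour, M. Mohri, and A. Rostamizadeh, "Domain adaptation: Learning bounds and algorithms," in *Conference on Learning Theory*, 2009.

[11] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989, pp. 148–188.

[12] M. Mohri and A. Muñoz Medina, "New analysis and algorithm for learning with drifting distributions," in *Algorithmic Learning Theory*, 2012.

[13] H. Shi and H. Wang, "A unified approach to domain incremental learning with memory: Theory and algorithm," in *Advances in Neural Information Processing Systems*, 2023.

[14] J. Wu and J. He, "Continuous transfer learning with label-informed distribution alignment," *arXiv preprint arXiv:2006.03230*, 2020.

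---

# Supplementary Material

## A Proof of the Main Result

### A.1 Proof of Lemma 1

*Proof.* Examples in the same $I_k$ are identically distributed, and $\widehat R_k(f)+\widehat d_k\ge\widehat R_0(f)$ by Definition 2. Since $\sum_{k=0}^K\overline q_k=1$, Eq. (3) gives

$$\mathbb ET(f)=\sum_{k=0}^K\overline q_k\,\mathbb E\big[\widehat R_k(f)+\widehat d_k\big]\ge\mathbb E\widehat R_0(f)=R_{\mathbb D_t}(f).$$

By Assumption 1 and the definition of $Gap$,

$$R_{\mathbb D_{1:t}}(f)\le(1-\alpha)R_{\mathbb P^{\mathcal M}}(f)+\alpha R_{\mathbb D_t}(f)+(1-\alpha)Gap(f). \tag{8}$$

By Eq. (3) and the first claim, the first two terms on the right sum to at most $\mathbb EJ(f)$. □

### A.2 Proof of Lemma 2

*Proof.* Let $\Phi=\sup_f\,(\mathbb EH(f)-H(f))$. The term $\mathbb EA-A$ comes out of the supremum and has mean zero. With an independent copy $(Z_i')$ of $(Z_i)$, we obtain

$$\begin{aligned}
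\mathbb E\Phi&=\mathbb E\sup_f\sum_i\big(\mathbb Eh_i(f,Z_i')-h_i(f,Z_i)\big)\\
&\le\mathbb E\sup_f\sum_i\big(h_i(f,Z_i')-h_i(f,Z_i)\big)\\
&=\mathbb E\sup_f\sum_i\sigma_i\big(h_i(f,Z_i')-h_i(f,Z_i)\big)\le2\,\mathbb E\sup_f\sum_i\sigma_ih_i(f,Z_i).
\end{aligned}$$

The second line is Jensen's inequality. The third uses the invariance of the joint law under swapping $Z_i$ with $Z_i'$, followed by subadditivity of the supremum. Replacing $Z_i$ changes $\Phi$ by at most $c_i$, so Eq. (2) gives the claim. □

### A.3 Proof of Theorem 1

*Proof.* The first three terms on the right of Eq. (5) sum to

$$J(f)=\sum_iw_ig_i(f)+A,\qquad A=\alpha\sum_{k=1}^K\overline q_k\widehat d_k.$$

Replacing example $i$ changes $g_i(f)$ by at most $B$. If $i\in I_k$ with $k\ge1$, the only discrepancy affected is $\widehat d_k$, which moves by at most $B/m_k$. If $i\in I_0$, each discrepancy moves by at most $B/n$. Thus $J(f)$ changes by at most $c_i=B(w_i+\alpha v_i)$, where

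$$v_i=\frac{\overline q_k}{m_k}\quad(i\in I_k,\ k\ge1),\qquad v_i=\frac{1-\overline q_0}{n}\quad(i\in I_0).$$

Since $\|\mathbf v\|_2=\tau$, Lemma 2 shows that, with probability at least $1-\delta$, we have $\mathbb EJ(f)\le J(f)+\varepsilon$ for all $f$. Lemma 1 then gives Eq. (5). The inequality in Eq. (6) follows from $\mathfrak R_{\mathbf w}\le B$, $\|\mathbf w\|_2\le1$, and $\tau\le\sqrt2$. □

## B Proofs of the Complementary Results

### B.1 Proof of Corollary 1

*Proof.* (a) The computation in Section A.3 shows that $T$ has bounded differences $B(q_i+v_i)$. By Lemmas 1 and 2, with probability at least $1-\delta$, we have $R_{\mathbb D_t}(f)\le T(f)+\varepsilon_{\rm tr}$ for all $f$. Substitute this into Eq. (8).

(b) For $k\ge1$, the modified discrepancy satisfies $\mathbb E\widehat R_k(f)+\widehat d_k\ge\widehat R_0(f)$, so Lemma 1 still holds. Buffered examples no longer affect $\widehat d_k$, and each new example moves it by at most $B/n$. Hence the constants $c_i$ of Section A.3 remain valid.

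(c) Apply Lemma 2 to $H=J-(1-\alpha)\widehat L$, viewed as a function of the triples. Compared with $J$, the Rademacher average grows by at most $(1-\alpha)\mathfrak R'$, and $c_i$ grows by at most $(1-\alpha)\overline Lu_i$. Moreover, $\mathbb E\widehat L(f)=R_{\mathbb P^{\mathcal M}}(f)$, so $\mathbb EH(f)=\alpha\mathbb ET(f)\ge\alpha R_{\mathbb D_t}(f)$. With probability at least $1-\delta$, all $f$ therefore satisfy

$$\alpha R_{\mathbb D_t}(f)+(1-\alpha)\widehat L(f)\le J(f)+\varepsilon+(1-\alpha)\Big(2\mathfrak R'+\frac{\overline L\kappa}{\sqrt M}\Big).$$

Now use Assumption 1 and $R_{\mathbb D_{1:t-1}}(f)\le\widehat L(f)+|\widehat L(f)-R_{\mathbb D_{1:t-1}}(f)|$. □

### B.2 Proof of Proposition 1

*Proof.* Take one feature value, two classes, one hypothesis, $\ell\equiv1$, and $K=1$. In every distribution, let the clean label be the first class, flipped with probability $2/5$. Then $\overline L=1$ and $B=5/3$. The $g_i$ are i.i.d., equal to $5/3$ with probability $3/5$ and to $0$ otherwise, so they have mean $1$ and variance $2/3$. The gap and all Rademacher complexities vanish. Eq. (5) thus asserts that $1-J$ is at most the error term, with probability at least $2/3$.

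(a) Let $M=n\to\infty$. Give one new example $j$ the weight $1-1/n$, and spread the remaining weight evenly. Then $|T-g_j|\le2B/n$, and $\widehat R_{\mathcal M}\to1$ in probability. Consequently,

$$\Pr(1-J>0.99\alpha)\to\Pr(g_j=0)=2/5>\delta.$$

However, $\varepsilon_{\rm src}+(1-\alpha)\varepsilon_{\rm buf}\to\alpha\sqrt{(\log6)/2}<0.95\alpha$.

(b) By the central limit theorem, as $M\to\infty$,

$$\Pr\Big(1-\widehat R_{\mathcal M}>\frac1{5\sqrt M}\Big)\to\Pr\Big(\mathcal N(0,1)>\frac{\sqrt{3/2}}5\Big)>0.4.$$

Fix any $M$ large enough that the left side exceeds $0.4$. Spread weight $1/n$ evenly over the buffer and the rest evenly over the new batch. As $n\to\infty$, we have $\varepsilon_{\rm tr}\to0$, and $T\to1$ in probability. Since $1-J=(1-\alpha)(1-\widehat R_{\mathcal M})+\alpha(1-T)$, it follows that $\Pr\big(1-J>(1-\alpha)/(6\sqrt M)\big)>1/3$ for large $n$. □

### B.3 Proof of Corollary 2

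*Proof.* For $i\in I_k$, let $a_i=g_i(f)+\widehat d_k\in[0,2B]$, so that the transfer objective with weights $\mathbf q$ is $T_{\mathbf q}(f)=\sum_iq_ia_i$. For every sample, $f$, and $\mathbf q$,

$$T_{\mathbf p}(f)-T_{\mathbf q}(f)=\sum_i(p_i-q_i)(a_i-B)\le B\|\mathbf q-\mathbf p\|_1.$$

The claim follows from Theorem 1 applied once, at the fixed vector $\mathbf p$. □
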